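# On the Hitting Time of Normalized Steepest Descent in the Mean-field Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when normalized steepest descent, written as a Wasserstein flow driven by a linear minimization oracle (LMO), reaches the minimizer $\mu^\star$ of an entropy-regularized convex objective in finite time. Wu, Liu, Suzuki and Cevher proved finite-time convergence under convexity, smoothness, a log-Sobolev inequality, and a reverse Hölder inequality imposed along the unknown trajectory. We remove the last hypothesis. For any norm, every solution converges, and its hitting time satisfies $W_\infty(\mu_0,\mu^\star)\le T^\star\le C(1+W_\infty(\mu_0,\mu^\star))$. Finite-time convergence therefore holds if and only if $W_\infty(\mu_0,\mu^\star)<\infty$. For a smaller class of initializations we give an explicit rate, which is dimension-free for the Euclidean norm. We also construct solutions, including one that converges in finite time while violating the reverse Hölder inequality.

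## 1. Introduction

Sign descent, Muon and related optimizers take steps of a prescribed length in a chosen norm [18]. For wide two-layer networks, such methods can be studied through the distribution of the neurons. The training problem becomes

$$\min_{\mu\in\mathcal P_2(\mathbb R^d)}\mathscr F(\mu):=F(\mu)+\lambda\operatorname{Ent}(\mu),\qquad\lambda>0. \tag{1}$$

The unnormalized gradient flow of (1) converges linearly under a log-Sobolev inequality [6, 17]. Wu et al. [22] formulated the normalized flow and showed that it reaches the minimizer in finite time. Their theorem assumes that the $L^1$ and $L^2$ norms of the gradient stay comparable along the whole trajectory. This is a hypothesis on the unknown solution, and it can fail even for a Gaussian target on the line. We therefore ask:

*From which initializations does the normalized flow reach the minimizer, and how long does it take?*

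We answer the first question exactly and the second up to constants. Related work is discussed in Sec. B.

**Definition 1 (Normalized LMO)** For a norm $\|\cdot\|$ on $\mathbb R^d$, let $\operatorname{lmo}(g):=\arg\min_{\|y\|\le1}\langle g,y\rangle$.

This is the case $\tau=0$ of the oracle in [22]. We allow any selection from this set, which is the whole unit ball when $g=0$.

## 2. Notation

Balls $B_r(x)$, Lipschitz constants and Wasserstein distances refer to $\|\cdot\|$, whose dual is $\|\cdot\|_*$. The distance $W_\infty(\mu,\nu)\in[0,\infty]$ is the infimum of $\operatorname{ess\,sup}\|X-Y\|$ over couplings of $\mu$ and $\nu$. We write $\operatorname{Ent}(\rho\,dx)=\int\rho\log\rho$, $H(\mu|\nu)$ for the relative entropy, and $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The Gibbs measure attached to $\mu$ is $\nu_\mu\propto\exp(-\frac1\lambda\frac{\delta F}{\delta\mu}(\mu))\,dx$. A standard normal variable $Z$ has density $\varphi$ and distribution function $\Phi$, and $I:=\varphi\circ\Phi^{-1}$ is the Gaussian isoperimetric profile.

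## 3. LMO gradient flow

We keep the first three assumptions of [22].

**Assumption 1** $F$ is convex, has a $C^1$ first variation, and $\mathscr F$ has a minimizer $\mu^\star$.

**Assumption 2 (Smoothness)** For some $L>0$ and all $\mu,\mu',x,x'$,
$$\Big\|\nabla\tfrac{\delta F}{\delta\mu}(\mu)(x)-\nabla\tfrac{\delta F}{\delta\mu}(\mu')(x')\Big\|_*\le\tfrac L2\big(W_2(\mu,\mu')+\|x-x'\|\big).$$

**Assumption 3 (Uniform log-Sobolev inequality)** For some $\zeta>0$, all $\mu\in\mathcal P_2(\mathbb R^d)$ and all $\mu'\ll\nu_\mu$,
$$H(\mu'|\nu_\mu)\le\frac1{2\zeta}\int\Big\|\nabla\log\frac{d\mu'}{d\nu_\mu}\Big\|_*^2d\mu'.$$

The LMO flow is
$$\partial_t\mu_t=\nabla\cdot(\mu_tv_t),\qquad v_t\in-\operatorname{lmo}(g_t),\qquad g_t:=\nabla\tfrac{\delta F}{\delta\mu}(\mu_t)+\lambda\nabla\log\mu_t. \tag{2}$$
Since $g_t$ must be a function, we work with Sobolev densities.

**Definition 2 (Solution)** A solution of (2) is a narrowly continuous curve $\mu_t=\rho_t\,dx\in\mathcal P_2(\mathbb R^d)$, $t\ge0$, together with a Borel field $v$, such that:

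- $\mathscr F(\mu_0)<\infty$, and $\rho\in L^1(0,T;W^{1,1}(\mathbb R^d))$ for all $T$;
- the continuity equation holds in distributions;
- $\|v\|\le1$, and $\langle v,g\rangle=\|g\|_*$ a.e. on $\{\rho>0\}$.

Set $\Delta(t):=\mathscr F(\mu_t)-\mathscr F(\mu^\star)$ and $T^\star:=\inf\{t:\mu_t=\mu^\star\}\in[0,\infty]$. Theorem 4 of [22] makes the additional assumption that, for some $\kappa>0$,
$$\int\|g_t\|_*\,d\mu_t\ge\kappa\Big(\int\|g_t\|_*^2\,d\mu_t\Big)^{1/2}\quad\text{along the trajectory}. \tag{RH}$$
It concludes that $\Delta(t)\le\big[\sqrt{\Delta(0)}-\frac\kappa2\sqrt{2\zeta\lambda}\,t\big]_+^2$. Our main theorem does not use (RH). It is proved in Sec. E.

**Theorem 1** *Under Asm. 1 to 3, every solution of (2) has the following properties.*

*(i) $\Delta(t)$ decreases to $0$ as $t\to\infty$.*

*(ii) For a constant $C$ depending only on $d$, the norm, $\zeta$ and $L/\lambda$,*
$$W_\infty(\mu_0,\mu^\star)\le T^\star\le C\big(1+W_\infty(\mu_0,\mu^\star)\big).$$

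*In particular, the flow reaches $\mu^\star$ in finite time if and only if $W_\infty(\mu_0,\mu^\star)<\infty$.*

**Remark 1** By the lower bound, (RH) forces $W_\infty(\mu_0,\mu^\star)<\infty$. So Thm. 1 gives finite-time convergence for every solution that satisfies (RH), and Prop. 2 shows that it covers strictly more.

**Remark 2** The upper bound involves neither $\Delta(0)$ nor any bound on $d\mu_0/d\mu^\star$, so no warm start is needed. The lower bound holds for every curve with velocity in the unit ball. When $W_\infty(\mu_0,\mu^\star)\ge1$, the LMO flow is thus time-optimal among all such curves up to the factor $2C$.

The existence of the flow is not addressed in [22]. We prove the following in Sec. F.

**Proposition 1 (Existence)** Under Asm. 1 to 3, if $\log(d\mu_0/d\mu^\star)$ is Lipschitz, then (2) has a solution starting at $\mu_0$.

## 4. Explicit rates and examples

### 4.1. A dimension-free rate

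Asm. 2 and 3 imply Gaussian isoperimetry (Lemma 1). That is, there is $h>0$ such that every $\nu=\nu_\mu$ satisfies
$$\int\|\nabla q\|_*\,d\nu\ge h\int_{\mathbb R}I\big(\nu(q>s)\big)\,ds\qquad\text{for all }q\in W^{1,1}_{\rm loc}. \tag{3}$$
For the Euclidean norm one can take $h=c\,\zeta/\sqrt{\zeta+L/\lambda}$ with $c$ universal.

We measure the initialization by the parameter of Gaussian differential privacy [9]:
$$\mathsf G(\mu,\nu):=\inf\big\{m\ge0:\ \mu(A)\le\Phi\big(\Phi^{-1}(\nu(A))+m\big)\text{ for all Borel }A\big\}.$$
It satisfies the triangle inequality, and taking complements shows that it is symmetric.

**Theorem 2** *Under Asm. 1 to 3, suppose $\mathsf G(\mu_0,\mu^\star)<\infty$. Put $t_0:=2\mathsf G(\mu_0,\mu^\star)/h$ and $\kappa_0:=\lambda h^2/(5L)$. Then every solution satisfies*
$$\Delta(t_0+t)\le\Big[\sqrt{\Delta(0)}-\frac{\kappa_0}2\sqrt{2\zeta\lambda}\,t\Big]_+^2\qquad\text{for all }t\ge0.$$
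*If $\log(d\mu_0/d\mu^\star)$ is $\ell$-Lipschitz, then $\mathsf G(\mu_0,\mu^\star)\le\ell/h$.*

After the delay $t_0$, this is the estimate of [22] with the unknown $\kappa$ replaced by an explicit constant. The proof is in Sec. D.

### 4.2. Examples

Both statements below are proved in Sec. F.

**Corollary 1 (Two-layer networks)** Let
$$F(\mu)=\mathbb E_{(z,y)}\operatorname{loss}\Big(\int\sigma(x,z)\,d\mu(x),y\Big)+\frac{\lambda'}2\int\|x\|_2^2\,d\mu,\qquad\lambda'>0.$$
Suppose that, uniformly in the data, $\sigma$ is bounded with bounded Lipschitz gradient, and the loss is nonnegative and convex with bounded Lipschitz derivative. Let $\mu_0=\mathcal N(\bar x,\Sigma)$.

- If $\Sigma=(\lambda/\lambda')I_d$, then a solution exists and every solution has $T^\star<\infty$.
- Otherwise, no solution has $T^\star<\infty$, and none satisfies (RH).

**Proposition 2** For $d=\lambda=1$ and $F(\mu)=\frac12\int x^2d\mu$, there is a solution with $T^\star<1$ that violates (RH) for every $\kappa>0$.

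## 5. Conclusion

Under the standard assumptions for mean-field Langevin dynamics, finite-time convergence of the LMO flow is decided by $W_\infty(\mu_0,\mu^\star)$ alone. We have not settled uniqueness of solutions, existence for rough initial data, or the best dependence of $C$ on $d$. Rates when $W_\infty=\infty$ and discrete-time analogues are also left open.

## References

[1] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.

[2] F. Andreu, V. Caselles, J. I. Díaz, J. M. Mazón. Some qualitative properties for the total variation flow. *J. Funct. Anal.*, 2002.

[3] F. Andreu, V. Caselles, J. M. Mazón, S. Moll. A diffusion equation in transparent media. *J. Evol. Equ.*, 2007.

[4] D. Bakry, M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.*, 1996.

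[5] S. Bobkov. A functional form of the isoperimetric inequality for the Gaussian measure. *J. Funct. Anal.*, 1996.

[6] L. Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. *TMLR*, 2022.

[7] J. Cortés. Finite-time convergent gradient flows with applications to network consensus. *Automatica*, 2006.

[8] E. DiBenedetto, U. Gianazza, V. Vespri. *Harnack's Inequality for Degenerate and Singular Parabolic Equations*. Springer, 2012.

[9] J. Dong, A. Roth, W. Su. Gaussian differential privacy. *J. R. Stat. Soc. B*, 2022.

[10] L. Giacomelli, S. Moll, F. Petitta. Nonlinear diffusion in transparent media. arXiv:2102.02587.

[11] N. Gigli, M. Ledoux. From log Sobolev to Talagrand: a quick proof. *Discrete Contin. Dyn. Syst.*, 2013.

[12] D. Hauer, J. M. Mazón. Kurdyka–Łojasiewicz–Simon inequality for gradient flows in metric spaces. arXiv:1707.03129.

[13] K. Hu, Z. Ren, D. Šiška, Ł. Szpruch. Mean-field Langevin dynamics and energy landscape of neural networks. *Ann. Inst. H. Poincaré Probab. Statist.*, 2021.

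[14] O. Ladyzhenskaya, V. Solonnikov, N. Ural'tseva. *Linear and Quasi-linear Equations of Parabolic Type*. AMS, 1968.

[15] M. Ledoux. Spectral gap, logarithmic Sobolev constant, and geometric bounds. *Surveys in Differential Geometry IX*, 2004.

[16] A. Mustafi, S. Mukherjee, B. Sriperumbudur. Move on Muon: a Hamiltonian probability gradient flow perspective of Muon optimizer. arXiv:2605.23871.

[17] A. Nitanda, D. Wu, T. Suzuki. Convex analysis of the mean field Langevin dynamics. *AISTATS*, 2022.

[18] T. Pethick et al. Training deep learning models with norm-constrained LMOs. *ICML*, 2025.

[19] G. Peyré. Muon dynamics as a spectral Wasserstein flow. arXiv:2604.04891.

[20] J. L. Vázquez. Symmetrization and mass comparison for degenerate nonlinear parabolic and related elliptic equations. *Adv. Nonlinear Stud.*, 2005.

[21] L. Weigand, T. Roith, M. Burger. Adversarial flows: a gradient flow characterization of adversarial attacks. arXiv:2406.05376.

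[22] Y. Wu, F. Liu, T. Suzuki, V. Cevher. On the mean-field analysis of normalized steepest descent via linear minimization oracles. Workshop paper.

## Contents of the Appendix

- Sec. A fixes normalizations and recalls known inequalities.
- Sec. B discusses related work and the origin of the tools.
- Sec. C proves auxiliary lemmas.
- Sec. D proves Thm. 2.
- Sec. E proves a Harnack estimate and deduces Thm. 1.
- Sec. F treats existence and the examples.

## Appendix A. Notation

Write $\pi:=\mu^\star$ and $\beta:=L/(2\lambda)$. Let $V_\mu:=\frac1\lambda\frac{\delta F}{\delta\mu}(\mu)$, with the additive constant chosen so that $\nu_\mu=e^{-V_\mu}dx$, and let $V:=V_\pi$. Asm. 2 reads
$$\|\nabla V_\mu(x)-\nabla V_{\mu'}(x')\|_*\le\beta\big(W_2(\mu,\mu')+\|x-x'\|\big). \tag{4}$$
Convexity and (4) give
$$\int V_\mu\,d(\mu'-\mu)\le\frac{F(\mu')-F(\mu)}\lambda\le\int V_{\mu'}\,d(\mu'-\mu)\le\int V_\mu\,d(\mu'-\mu)+\beta W_2^2(\mu,\mu'). \tag{5}$$

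The minimizer satisfies $\pi=e^{-V}dx$ [6, 13]. With $\mathcal E(\mu):=(\mathscr F(\mu)-\mathscr F(\pi))/\lambda$, we have
$$\tfrac\zeta2W_2^2(\mu,\pi)\le H(\mu|\pi)\le\mathcal E(\mu)\le\min\big\{H(\mu|\nu_\mu),\ (1+2\beta/\zeta)H(\mu|\pi)\big\}. \tag{6}$$
The first inequality is the Otto–Villani theorem, which holds for any norm [11]. The others follow from it and (5), and include the entropy sandwich of [6, 17].

Along a solution, set $f_t:=d\mu_t/d\pi$, $\nu_t:=\nu_{\mu_t}$, $\mathcal E(t):=\mathcal E(\mu_t)$, and
$$\mathcal D(t):=\frac1\lambda\int\|g_t\|_*\,d\mu_t=\int\Big\|\nabla\frac{d\mu_t}{d\nu_t}\Big\|_*d\nu_t,\qquad\varepsilon(t):=\frac\beta h\sqrt{\frac{2\mathcal E(t)}\zeta}.$$
By (4) and (6),
$$V_{\mu_t}-V=\log\frac{d\pi}{d\nu_t}\quad\text{is }h\varepsilon(t)\text{-Lipschitz}. \tag{7}$$

## Appendix B. Further detail on related work

### B.1. Normalized flows

The closest result is Theorem 4 of [22]. In Euclidean space, finite-time convergence of normalized flows was studied by Cortés [7]. Weigand et al. [21] describe such flows as $\infty$-curves of maximal slope, including for potential energies in $W_\infty$. Hauer and Mazón [12] derive convergence rates for metric $p$-gradient flows with $p<\infty$ from Łojasiewicz inequalities. Peyré [19] and Mustafi et al. [16] study other mean-field models of Muon, which respectively normalize across particles and use a regularized oracle with momentum.

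### B.2. Tools

Without a potential and for the Euclidean norm, (2) is the diffusion equation in transparent media [3, 10]. Finite extinction for the related total variation flow is classical [2]. Lemma 5 is in the spirit of mass comparison by symmetrization [20]. It uses the description of $\mathsf G$ through the integrals $\int(f-s)_+\,d\pi$ from [9], together with Bobkov's inequality [5]. Sec. E.1 adapts De Giorgi's iteration, Moser's logarithmic estimate, and the local clustering and expansion of positivity arguments presented in [8].

## Appendix C. Auxiliary lemmas

### C.1. Isoperimetry

**Lemma 1 (Bakry and Ledoux [4], Ledoux [15])** Under Asm. 2 and 3, (3) holds with $h>0$ depending only on $d$, the norm, $\zeta$ and $\beta$. For the Euclidean norm, $h=c\,\zeta/\sqrt{\zeta+\beta}$ is admissible.

**Proof** We recall their argument to track the constant. By equivalence of norms, it suffices to treat the Euclidean norm. Mollifying the potential changes it uniformly little, so by the Holley–Stroock lemma we may assume it is smooth.

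Let $\mathsf P_t$ be the Langevin semigroup of $\nu$, and put $K=\zeta+\beta$. Let $A$ have boundary measure $\nu^+(A)$, and put $p=\min\{\nu(A),1-\nu(A)\}$. For $t\le1/K$, the Hessian bound $\nabla^2V_\mu\succeq-K$ and hypercontractivity give, respectively, the two inequalities
$$C\sqrt t\,\nu^+(A)\ge\|1_A-\mathsf P_t1_A\|_{L^1(\nu)}\ge2p\big(1-p^{\tanh(\zeta t/2)}\big),$$
with $C$ universal. Take $t=\log2/(K\log(1/p))$. Since $I(p)\le Cp\sqrt{\log(1/p)}$, we get $\nu^+(A)\ge c\,\zeta K^{-1/2}I(p)$.

The coarea inequality gives (3) for Lipschitz $q$. Truncation, cutoff, mollification and Fatou's lemma extend it to $W^{1,1}_{\rm loc}$. ∎

**Lemma 2** Let $\nu$ be one of the Gibbs measures in (3), and let $\psi$ be $\ell$-Lipschitz.

(a) If $\theta\in W^{1,1}_{\rm loc}$ has values in $[0,1]$, then $\int\|\nabla\theta\|_*d\nu\ge h\big(I(\int\theta\,d\nu)-\int I(\theta)\,d\nu\big)$.

(b) Under $\nu$, $\psi$ has the law of $\tau(Z)$, where $\tau$ is nondecreasing and $(\ell/h)$-Lipschitz. The probability measure $\tilde\nu\propto e^\psi\nu$ satisfies $\mathsf G(\tilde\nu,\nu)\le\ell/h$.

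(c) Let $\mu=q\nu\in\mathcal P_2(\mathbb R^d)$ with $q\in W^{1,1}_{\rm loc}$, and put $D=\int\|\nabla q\|_*d\nu$. Then
$$H(\mu|\nu)\le\frac{\mathsf G(\mu,\nu)D}h,\qquad\mathrm{TV}(\mu,\nu)\le\frac{2D}h,\qquad\int\psi\,d(\mu-\nu)\le\frac{\ell D}{h^2}.$$

**Proof** (a) Bobkov's inequality [5] states that $I(\mathbb E\vartheta(Z))-\mathbb EI(\vartheta(Z))\le\mathbb E|\vartheta'(Z)|$ for smooth $\vartheta:\mathbb R\to[0,1]$. For increasing $\vartheta$ and $X=\vartheta(Z)$, it reads
$$I(\mathbb EX)-\mathbb EI(X)\le\int_0^1I(\mathbb P(X>s))\,ds.$$
By weak approximation, this holds for every law on $[0,1]$. Apply it to $\theta$ and use (3).

(b) Assume $\ell>0$, and let $\Gamma(s)=\nu(\psi\le s)$. Applying (3) to $\psi$ clipped to $[s,s']$ gives $\ell(\Gamma(s')-\Gamma(s))\ge h\int_s^{s'}I(\Gamma)$. So the monotone function $\Phi^{-1}\circ\Gamma$ has derivative at least $h/\ell$ a.e. where it is finite. Its generalized inverse is the required $\tau$.

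Among sets of measure $\Phi(-z)$, the integral of $e^\psi$ is largest where $\psi$ is largest. Hence $\nu(A)=\Phi(-z)$ implies
$$\tilde\nu(A)\le\frac{\mathbb E[e^{\tau(Z)}1_{Z>z}]}{\mathbb Ee^{\tau(Z)}}\le\Phi(\ell/h-z).$$
The last step holds because $e^\tau\varphi$ has a nonincreasing density with respect to $\mathcal N(\ell/h,1)$.

(c) Let $A_s=\{q>s\}$ and $p_s=\nu(A_s)$, so that $\int_0^\infty I(p_s)\,ds\le D/h$. By the layer-cake formula and Jensen's inequality,
$$H(\mu|\nu)=\int_0^\infty\!\!\int_{A_s}\log q\,d\nu\,ds\le\int_0^\infty p_s\log\frac{\mu(A_s)}{p_s}\,ds.$$
Concavity of $\log\Phi$ gives $\Phi(y)\log\frac{\Phi(y+m)}{\Phi(y)}\le m\varphi(y)$. So the integrand is at most $\mathsf G(\mu,\nu)I(p_s)$, which proves the first bound.

For the other two, use $\int\xi\,d(\mu-\nu)=\int_0^\infty\operatorname{Cov}_\nu(\xi,1_{A_s})\,ds$. If $\xi$ is an indicator, the covariance is at most $p_s(1-p_s)\le2I(p_s)$. If $\xi=\psi$ and $p_s=\Phi(-z)$, it is at most
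$$\operatorname{Cov}(\tau(Z),1_{Z>z})\le\tfrac\ell h\operatorname{Cov}(Z,1_{Z>z})=\tfrac\ell hI(p_s),$$
because $y\mapsto\ell y/h-\tau(y)$ is nondecreasing. ∎

### C.2. Chain rules

Call $S\in C([0,\infty))$ an *entropy* if it is $C^1$ and piecewise $C^2$ on $(0,\infty)$, with $rS''(r)$ bounded. Then $|S(r)|+|rS'(r)|\le C(1+r\log_+r)$. On a space-time cylinder, consider
$$\partial_tu=\nabla\cdot(uv)+bu,\qquad\|v\|\le1,\quad b\in L^\infty_{\rm loc}. \tag{8}$$
Call a distributional solution $u\ge0$ *regular* if it is continuous in time against $C_c$ test functions, $\nabla u\in L^1_{\rm loc}$, and $u\log_+u$ is locally in $L^\infty_tL^1_x$.

**Lemma 3** Let $u$ be regular, $S$ an entropy, and $\eta$ Lipschitz with compact support in space. Then $\int S(u)\eta\,dx$ is locally absolutely continuous in $t$, and
$$\frac d{dt}\int S(u)\eta=\int\Big[S(u)\partial_t\eta-uS'(u)\langle v,\nabla\eta\rangle-\eta\,uS''(u)\langle v,\nabla u\rangle+\eta\,b\,uS'(u)\Big]. \tag{9}$$
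If $S$ is affine near $0$ and near $\infty$, the condition on $u\log_+u$ is not needed.

**Proof** First let $S$ be affine near $0$ and $\infty$. Mollify (8) in space, writing a superscript $\delta$, and test it with $S'(u^\delta)\eta$. The only delicate term is $S''(u^\delta)\langle(uv)^\delta,\nabla u^\delta\rangle$.

The field $S''(u^\delta)(uv)^\delta$ is bounded, since $\|(uv)^\delta\|\le u^\delta$. It converges a.e., except on the level sets of $u$ at which $S''$ jumps, and there $\nabla u=0$ a.e. Also $\nabla u^\delta\to\nabla u$ in $L^1_{\rm loc}$, and $u^\delta(t)\to u(t)$ in $L^1_{\rm loc}$ for every $t$. This gives (9), integrated between any two times.

For general $S$, extend $S|_{[1/n,n]}$ affinely and use dominated convergence. ∎

**Lemma 4** Every solution of (2) has the following properties.

(a) $W_\infty(\mu_s,\mu_t)\le|t-s|$.

(b) $\mathcal E$ is locally absolutely continuous, and $\mathcal E'=-\mathcal D$ a.e.

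(c) If $U(t,x)$ is locally Lipschitz, then $u=\rho e^U$ is a regular solution of (8) with $b=\partial_tU-\langle v,\nabla U\rangle$.

(d) For every entropy $S$, $\int S(f_t)\,d\pi$ is locally absolutely continuous. If $S$ is convex, then
$$\frac d{dt}\int S(f)\,d\pi\le-\int fS''(f)\|\nabla f\|_*\,d\pi+2h\varepsilon\int f^2S''(f)\,d\pi. \tag{10}$$

**Proof** (a) By the superposition principle [1, Thm. 8.2.1], the $\mu_t$ are the marginals of a random integral curve of $-v$. Such curves are 1-Lipschitz.

(b) Apply (9) to $\rho$ with $S_n(r)=\int_0^r\max\{-n,\min\{\log s,n\}\}\,ds$. Let $\eta\uparrow1$ and then $n\to\infty$. The contributions of $\log_+$ and $\log_-$ converge monotonically, and the latter is controlled by the second moment of $\mu_t$. We obtain
$$\operatorname{Ent}(\mu_t)-\operatorname{Ent}(\mu_0)=-\int_0^t\!\!\int\langle v,\nabla\rho\rangle.$$
Next, sum (5) over a partition of $[0,t]$. By (a) and (4), the error on each interval is quadratic in its length. So
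$$F(\mu_t)-F(\mu_0)=-\lambda\int_0^t\!\!\int\langle v_s,\nabla V_{\mu_s}\rangle\,d\mu_s\,ds.$$
The two identities give (b).

(c) The entropy identity shows that $\int\rho_t\log_+\rho_t$ is locally bounded in time. The rest is the product rule.

(d) Take $U=V$ and $\eta=\chi_ne^{-V}$ in (9), with cutoffs $\chi_n\uparrow1$ whose gradients tend to $0$ uniformly. The terms containing $\nabla V$ cancel. The cutoff term vanishes in the limit because $H(\mu_t|\pi)\le\mathcal E(0)$. So the derivative equals $-\int fS''(f)\langle v,\nabla f\rangle\,d\pi$.

On $\{f>0\}$ we have $\nabla f=f\big(g/\lambda-\nabla(V_{\mu_t}-V)\big)$. By (7),
$$\langle v,\nabla f\rangle\ge f\|g\|_*/\lambda-h\varepsilon f\ge\|\nabla f\|_*-2h\varepsilon f,$$
and (10) follows. ∎

By (b) and (6), $\mathcal E$ is positive on $[0,T^\star)$ and vanishes afterwards.

## Appendix D. Proof of Thm. 2

The last sentence of the theorem is Lemma 2(b). For the rest we may assume $\mu_0\ne\pi$. Let $m$ solve
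$$m'=h\Big(\frac{2\varepsilon}m-1\Big),\qquad m(0)=\mathsf G(\mu_0,\pi). \tag{11}$$
On $[0,T^\star)$ the function $\varepsilon$ is continuous, positive and nonincreasing. So $m$ exists there, and $m(t)\ge\min\{m(0),2\varepsilon(t)\}>0$.

### D.1. A comparison lemma

**Lemma 5** $\mathsf G(\mu_t,\pi)\le m(t)$ for all $t<T^\star$.

**Proof** For $\sigma>0$, put $Y=e^{\sigma Z-\sigma^2/2}$ and consider the Black–Scholes function
$$c_\sigma(r,s):=\mathbb E(rY-s)_+=r\Phi(y+\sigma)-s\Phi(y),\qquad y=y(r,s):=\frac1\sigma\log\frac rs-\frac\sigma2.$$
From $r\varphi(y+\sigma)=s\varphi(y)$ we get
$$\partial_sc=-\Phi(y),\qquad r^2\partial_r^2c=s^2\partial_s^2c=\frac{s\varphi(y)}\sigma,\qquad\partial_\sigma c=s\varphi(y). \tag{12}$$
Moreover $c_\sigma(1,s)=\max_z[\Phi(z+\sigma)-s\Phi(z)]$, and every real $z$ is the maximizer for some $s$. For $\mu=f\pi$ we also have $\int(f-s)_+d\pi=\sup_A[\mu(A)-s\pi(A)]$. Therefore
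$$\mathsf G(\mu,\pi)\le\sigma\iff\int(f-s)_+\,d\pi\le c_\sigma(1,s)\quad\text{for all }s>0. \tag{13}$$

*A subsolution.* Fix $\sigma>0$ and $T<T^\star$. Define $p(t,s):=\int c_\sigma(f_t,s)\,d\pi$ and $\theta:=\Phi(y(f_t,s))$. By (12),
$$f\,\partial_r^2c_\sigma(f,s)\nabla f=s\nabla\theta,\qquad\int\theta\,d\pi=-\partial_sp,\qquad\int I(\theta)\,d\pi=\sigma s\,\partial_s^2p.$$
Hence (10) and Lemma 2(a) give, for each $s$ and a.e. $t$,
$$\partial_tp\le\mathcal R[p]:=h\big[-sI(-\partial_sp)+(2\varepsilon+\sigma)s^2\partial_s^2p\big]. \tag{14}$$
As functions of $r$, the expressions $c_\sigma$, $\Phi(y)$ and $\varphi(y)$ are entropies. So $p$ and $\mathcal R[p]$ are continuous in $t$, by Lemma 4(d). Since $p$ is 1-Lipschitz in $s$, it is jointly continuous.

*An exact solution.* Let $n'=h((2\varepsilon+\sigma)/n-1)$ with $n(0)=m(0)+\sigma$, and put $\bar p(t,s):=c_{n(t)}(1,s)$. By (12), $\partial_t\bar p=\mathcal R[\bar p]$. By (13),
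$$p(0,s)\le\mathbb E\big[Yc_{m(0)}(1,s/Y)\big]=c_{\sqrt{m(0)^2+\sigma^2}}(1,s)\le\bar p(0,s).$$

*Comparison.* Fix $\delta>0$, and suppose that $p-\bar p\ge\delta(1+t)$ somewhere in $[0,T]\times(0,\infty)$. We have $p-\bar p\le1-(1-s)=s$. By Dini's theorem, $p\to0$ as $s\to\infty$, uniformly on $[0,T]$. So there is a first time $t>0$ at which equality holds at some $s\in(0,\infty)$.

At that point $\partial_sp=\partial_s\bar p$ and $\partial_s^2p\le\partial_s^2\bar p$, so $\mathcal R[p]\le\partial_t\bar p$. By minimality of $t$, the backward difference quotients of $p$ in time have lower limit at least $\partial_t\bar p+\delta$. By (14) and continuity, their upper limit is at most $\mathcal R[p]$. This is a contradiction, and hence $p\le\bar p$.

Jensen's inequality gives $\int(f_t-s)_+d\pi\le p(t,s)$. So $\mathsf G(\mu_t,\pi)\le n(t)$ by (13). Finally, $n\to m$ on $[0,T]$ as $\sigma\to0$. ∎

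### D.2. Proof of the theorem

By (7) and Lemma 2(b), $\mathsf G(\pi,\nu_t)\le\varepsilon$. With Lemma 5 this gives $\mathsf G(\mu_t,\nu_t)\le m+\varepsilon$. Then (6) and Lemma 2(c) yield, for a.e. $t<T^\star$,
$$\mathcal E\le H(\mu_t|\nu_t)\le(m+\varepsilon)\mathcal D/h.$$
This inequality replaces (RH). Since $\varepsilon^2$ is proportional to $\mathcal E$, Lemma 4(b) gives $(\varepsilon^2)'\le-h\varepsilon^2/(m+\varepsilon)$.

Let $\mathcal L:=m^2+25\varepsilon^2$. Using (11) and $\frac{25\varepsilon^2}{m+\varepsilon}\ge10\varepsilon-(m+\varepsilon)$,
$$\frac{\mathcal L'}h\le-2m+4\varepsilon-\frac{25\varepsilon^2}{m+\varepsilon}\le-(m+5\varepsilon)\le-\sqrt{\mathcal L}.$$
Hence $5\varepsilon(t)\le\sqrt{\mathcal L(t)}\le m(0)+5\varepsilon(0)-ht/2$ on $[0,T^\star)$. Since $\varepsilon=0$ afterwards,
$$\varepsilon(t_0+t)\le\big[\varepsilon(0)-ht/10\big]_+\qquad\text{for all }t\ge0.$$
Substituting $\varepsilon=\frac L{2\lambda h}\sqrt{2\Delta/(\zeta\lambda)}$ proves the theorem. ∎

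## Appendix E. Proof of Thm. 1

We show that the flow converts a bound on $W_\infty$ into a bound on $\mathsf G$ of the same order, after which Thm. 2 applies.

### E.1. A Harnack estimate

In this subsection, constants depend only on $d$ and the norm. Write $B_r=B_r(0)$ and $Q_r(t,x)=(t-r,t+r)\times B_r(x)$.

**Lemma 6** Let $M\ge1$. Let $u$ be a regular solution of (8) on $\Omega=(0,12)\times B_{12}$, with $\langle v,\nabla u\rangle=\|\nabla u\|_*$ and $|b|\le M$ a.e. Suppose that
$$\int_{B_{12}}u(t)\le e^M\ \text{ for all }t,\qquad\int_{B_5}u(t)\ge e^{-M}\ \text{ for }t\in[2,3].$$
Then $|\log u|\le CM$ a.e. on $Q_{1/4}(11,0)$.

**Proof**

*Step 1: an energy inequality.* Fix a sign. The function $u^\pm:=e^{\mp Mt}u$ solves (8) with coefficient $b\mp M$. For $k>0$, put
$$S_k(s):=\big(s\log(s/k)-s+k\big)1_{\pm(s-k)>0},\qquad N_k(s):=S_k(s)+(s-k)_\pm.$$
Then $sS_k''=1_{\pm(s-k)>0}$, $|sS_k'|\le N_k$ and $(b\mp M)S_k'\le0$. For Lipschitz $\eta\ge0$ compactly supported in $\Omega$, (9) therefore gives
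$$\sup_t\int\eta S_k(u^\pm)+\iint\big\|\nabla\big(\eta(u^\pm-k)_\pm\big)\big\|_*\le3\iint N_k(u^\pm)\big(|\partial_t\eta|+\|\nabla\eta\|_*\big). \tag{15}$$
For the plus sign, $N_k(s)=s\log_+(s/k)$. For the minus sign, $N_k(s)\le2k1_{s<k}$.

*Step 2: De Giorgi iteration.* We claim that there is $\delta>0$ such that, for any cylinder $Q_r\Subset\Omega$,
$$\iint_{Q_r}N_k(u^\pm)\le\delta kr^{d+1}\quad\Longrightarrow\quad\pm(u^\pm-k)\le k/2\ \text{ a.e. on }Q_{r/2}. \tag{16}$$
By scaling (15), assume $r=k=1$. Set
$$r_n=\tfrac12(1+2^{-n}),\quad k_n=1\pm\tfrac12(1-2^{-n}),\quad l_n=\tfrac12(k_n+k_{n+1}),\quad Y_n=\iint_{Q_{r_n}}N_{k_n}(u^\pm).$$
For all $s\ge0$,
$$N_{l_n}\le N_{k_n},\qquad(s-l_n)_\pm\le C^{n+1}S_{k_n}(s),\qquad N_{k_{n+1}}(s)\le C^{n+1}(s-l_n)_\pm^{1+1/d}.$$
The first inequality is monotonicity in the level. The second holds because $|S_{k_n}'|\ge c2^{-n}$ beyond $l_n$. The third holds because $|s-l_n|\ge c2^{-n}(1+s)$ beyond $k_{n+1}$.

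Take a cutoff $\eta_n$ equal to $1$ on $Q_{r_{n+1}}$, vanishing outside $Q_{r_n}$, with derivatives at most $C2^n$. Let $w=\eta_n(u^\pm-l_n)_\pm$. By (15) at the levels $k_n$ and $l_n$, both $\sup_t\int w$ and $\iint\|\nabla w\|_*$ are at most $C^{n+1}Y_n$. The Hölder and Sobolev inequalities give
$$\int w^{1+1/d}\le C\Big(\int w\Big)^{1/d}\int\|\nabla w\|_*.$$
Hence $Y_{n+1}\le C^{n+1}Y_n^{1+1/d}$. If $Y_0$ is small enough then $Y_n\to0$, which proves (16).

*Step 3: the upper bound.* Taking $k$ large in (16) shows that $u^+$ is locally bounded. Let $K(a)$ be its essential supremum on $\Omega_a=(a,12-a)\times B_{12-a}$.

Let $\frac14\le a<a'\le\frac12$ and $r=a'-a$. Since $N_k(s)\le s^2/k$, any $Q_r$ centered in $\Omega_{a'}$ satisfies $\iint_{Q_r}N_k(u^+)\le2re^MK(a)/k$. Applying (16) with $k^2=2e^MK(a)/(\delta r^d)$ gives
$$K(a')\le\tfrac32k\le\tfrac12K(a)+Ce^M(a'-a)^{-d}.$$
Iterating along $a_j=\frac14+\frac14(3/4)^{j/d}$ gives $K(1/2)\le Ce^M$. So $u\le u^-\le e^{CM}$ on $\Omega_{1/2}$.

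*Step 4: positivity on a small ball.* Use (15) with the minus sign and a level $k=e^{CM}$ that bounds $u^-$ on $\Omega_{1/2}$. This gives $\int_2^3\int_{B_7}\|\nabla u\|_*\le e^{CM}$, with a larger $C$. Choose $t_1\in[2,3]$ with $\int_{B_7}\|\nabla u(t_1)\|_*\le e^{CM}$.

For $r\le1$, let $\bar u(x)$ and $\bar n(x)$ be the averages of $u(t_1)$ and $\|\nabla u(t_1)\|_*$ over $B_r(x)$. By Fubini's theorem,
$$\int_{B_6}\bar u\ge e^{-M},\qquad\int_{B_6}(1+\bar n)\le e^{CM}.$$
So some $x_1\in B_6$ satisfies $\bar u(x_1)\ge\alpha(1+\bar n(x_1))$, where $\alpha=e^{-CM}$ does not depend on $r$. By Poincaré's inequality, the average of $|u(t_1)-\bar u(x_1)|$ over $B_r(x_1)$ is at most $Cr\bar u(x_1)/\alpha$.

Let $\Lambda\ge2$ be chosen later, and take $r=\alpha/\Lambda$. By Markov's inequality,
$$\big|\{u(t_1)<\alpha/2\}\cap B_r(x_1)\big|\le\frac C\Lambda|B_r|. \tag{17}$$

*Step 5: spreading the positivity.* Put $k=\alpha e^{-\Lambda}$ and $S(s)=\log\frac{s+\alpha}{s+k}$. This is a convex entropy with $0\le S\le\Lambda$ and $|sS'|\le1$. It satisfies $S\le\log3$ on $[\alpha/2,\infty)$ and $S\ge\Lambda/2$ on $[0,k]$.

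Let $\chi\propto(1-\|x\|)_+$ be a probability density, and set
$$\eta(t,x)=r(t)^{-d}\chi\big((x-x(t))/r(t)\big).$$
Start at time $t_1$ with radius $\alpha/\Lambda$ and center $x_1$. First increase the radius to $1$ at unit speed, then move the center to $0$ at unit speed, then stop. The support stays in $B_7$, and $\eta=\chi$ for $t\ge10$. By (17), $\int S(u)\eta\le C$ at time $t_1$.

We have $\partial_t\eta=-\nabla\cdot(\eta\xi)$, where $\xi=x'(t)+r'(t)(x-x(t))/r(t)$ has norm at most $1$ on the support of $\eta$. Put $\Psi(s)=sS'(s)-S(s)$, so that $\Psi'=sS''\ge0$. Then
$$\int S(u)\partial_t\eta=\int uS'(u)\partial_t\eta-\int\eta\langle\xi,\nabla\Psi(u)\rangle\le\int|\partial_t\eta|+\int\eta\,uS''(u)\|\nabla u\|_*.$$
The last term cancels against the third term of (9). Hence
$$\frac d{dt}\int S(u)\eta\le\int\big(|\partial_t\eta|+\|\nabla\eta\|_*\big)+M\le\frac C{r(t)}+M.$$
Integrating gives $\int_{B_{1/2}}S(u(t))\le C(M+\log\Lambda)$ for $10\le t<12$. Since $u^-\ge u$,
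$$\iint_{Q_{1/2}(11,0)}N_k(u^-)\le2k\,\big|\{u<k\}\cap Q_{1/2}(11,0)\big|\le Ck\,\frac{M+\log\Lambda}\Lambda.$$
Take $\Lambda=AM$. The last fraction is at most $(2+\log A)/A$, so (16) applies for a large constant $A$. Thus $u^-\ge k/2$, and hence $u\ge e^{-CM}$, on $Q_{1/4}(11,0)$. ∎

### E.2. Proof of part (ii)

The lower bound is Lemma 4(a). For the upper bound, assume $R:=1+W_\infty(\mu_0,\pi)<\infty$. Constants now depend only on $d$, the norm, $\zeta$ and $\beta$.

Translate so that $\pi$ has mean zero. Lemma 2(b), applied to the coordinates, gives $\int\|x\|\,d\pi\le C$. Since $\int\nabla V\,d\pi=0$, (4) then gives $\|\nabla V(0)\|_*\le C$.

*Step 1: pointwise bounds.* Fix $x_0$, and let $M_0=R(R+\|x_0\|)$. Define
$$U(t,x)=V_{\mu_t}(x)-V_{\mu_t}(x_0)+V(x_0),\qquad u(t,x)=(\rho e^U)(Rt,\,x_0+Rx).$$
By Lemma 4(a), $W_\infty(\mu_t,\pi)\le R+t$. For $t\le12R$ and $x\in B_{25R}(x_0)$, Lemma 4(a) and (4) give
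$$|\partial_tU|+\|\nabla U\|_*+\|\nabla V\|_*\le CM_0/R,\qquad|U-V(x_0)|+|V-V(x_0)|\le CM_0.$$
By Lemma 4(c), $u$ is a regular solution of (8) on $\Omega$, with the rescaled field $v$ and $|b|\le CM_0$. Since $\nabla(\rho e^U)=\rho e^Ug/\lambda$, we have $\langle v,\nabla u\rangle=\|\nabla u\|_*$.

The bound on $W_\infty$ also gives
$$\mu_t(B_{12R}(x_0))\le\pi(B_{25R}(x_0))\quad(t\le12R),\qquad\mu_t(B_{5R}(x_0))\ge\pi(B_R(x_0))\quad(t\le3R).$$
Both right-hand sides are within a factor $e^{CM_0}$ of $R^de^{-V(x_0)}$. So Lemma 6 applies with $M=CM_0$. It gives $|\log f|\le CM_0$ a.e. on $Q_{R/4}(11R,x_0)$.

Cover $\mathbb R^d$ by countably many balls $B_{R/4}(x_0)$. By Fubini's theorem, there is a single time $t_2\le12R$ such that
$$|\log f_{t_2}(x)|\le\psi(x):=CR(R+\|x\|)\qquad\text{for a.e. }x. \tag{18}$$

*Step 2: a bound on $\mathsf G$.* Let $\pi_\pm=e^{\pm\psi}\pi/z_\pm$ be probability measures. By Lemma 2(b), $\mathsf G(\pi_\pm,\pi)\le CR$ and $1/z_-\le z_+\le e^{CR^2}$. So (18) gives a number $K\le CR$ such that, whenever $\pi(A)=\Phi(y)$,
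$$e^{-K^2}\Phi(y-K)\le\mu_{t_2}(A)\le e^{K^2}\Phi(y+K).$$
We use the elementary bound $\Phi(a-2K)\le e^{-2K^2}\Phi(a)$ for $a\le0$. Let $y\le0$.

- The lower bound gives $\mu_{t_2}(A)\ge\Phi(y-3K)$.
- If $y\le-3K$, the upper bound gives $\mu_{t_2}(A)\le\Phi(y+3K)$.
- If $-3K<y\le0$, then $\mu_{t_2}(A^c)\ge e^{-K^2}\Phi(-K)\ge\Phi(-3K)$. So $\mu_{t_2}(A)\le\Phi(y+6K)$.

Taking complements covers $y>0$. Hence $\mathsf G(\mu_{t_2},\pi)\le6K\le CR$.

*Step 3: conclusion.* By (6) and (18), $\mathcal E(t_2)\le C\int\psi\,d\mu_{t_2}\le CR^2$. Apply Thm. 2 to the solution $(\mu_{t_2+t})_{t\ge0}$:
$$T^\star\le t_2+\frac{2\mathsf G(\mu_{t_2},\pi)}h+\frac1{\kappa_0}\sqrt{\frac{2\mathcal E(t_2)}\zeta}\le CR.\qquad∎$$

### E.3. Proof of part (i)

Here constants may also depend on $\mathcal E(0)$. By (5), $\int(V_{\mu_t}-V)\,d(\mu_t-\pi)\ge0$. With (7) and Lemma 2(c), this gives, for a.e. $t$,
$$H(\nu_t|\pi)\le\int(V_{\mu_t}-V)\,d(\pi-\nu_t)\le\int(V_{\mu_t}-V)\,d(\mu_t-\nu_t)\le C\mathcal D(t).$$
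By Pinsker's inequality and Lemma 2(c),
$$\mathrm{TV}(\mu_t,\pi)\le C\big(\mathcal D(t)+\sqrt{\mathcal D(t)}\big). \tag{19}$$

It remains to control large values of $f_t$. For $k\ge1$, let
$$S(r)=(r+k)\log(1+r/k)-r,\qquad J_k(t)=\int S(f_t)\,d\pi.$$
Then $S''=1/(r+k)$, and $J_k(0)\to0$ as $k\to\infty$ by dominated convergence. Put $p_s=\pi(f_t>s)\le1/s$. We use (10), then (3) for $q=\int_0^{f_t}\frac{s\,ds}{s+k}$, and the bound $\frac{r^2}{r+k}\le2\int_0^r\frac{s\,ds}{s+k}$. This gives
$$J_k'\le h\int_0^\infty\frac s{s+k}\big(4\varepsilon(0)p_s-I(p_s)\big)\,ds.$$
Since $I(p)/p\to\infty$ as $p\to0$, the integrand is nonpositive for $s\ge s_0$, where $s_0$ does not depend on $t$ or $k$. Therefore $J_k(t)\le J_k(0)+Ct/k$.

The function $r\log r-r+1-S(r)$ is at most $1-r$ on $[0,1]$. Its derivative is $\log\frac{rk}{r+k}\le\log k$. It follows that
$$H(\mu_t|\pi)\le J_k(0)+Ct/k+(1+\log k)\,\mathrm{TV}(\mu_t,\pi).$$
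Since $\mathcal D$ is integrable, there are times $t_n\to\infty$ at which (19) holds and $\mathcal D(t_n)\le1/t_n$. Taking $k=t_n^2$ gives $H(\mu_{t_n}|\pi)\to0$. By (6), $\mathcal E(t_n)\to0$, and $\mathcal E$ is nonincreasing. ∎

## Appendix F. Existence and examples

### F.1. Proof of Prop. 1

In this proof, Lipschitz constants are Euclidean, and $C$ does not depend on $\delta\in(0,1)$. Let $\gamma_\delta=\mathcal N(0,\delta^2I_d)$, $\Theta=\|\cdot\|_**\gamma_\delta$ and $a=\nabla\Theta$. Then $a$ is smooth, $\|a\|\le1$, and $\nabla a$ is positive definite everywhere. By convexity,
$$\langle a(p),p\rangle\ge\Theta(p)-\Theta(0)\ge\|p\|_*-C\delta. \tag{20}$$

*A frozen problem.* Let $W=V_\mu*\gamma_\delta$ for some $\mu$, and let $w_0$ be smooth and Lipschitz. We claim that
$$\partial_tw=\nabla\cdot a(\nabla w)+\langle a(\nabla w),\nabla w-\nabla W\rangle,\qquad w(0)=w_0, \tag{21}$$
has a smooth solution with $\operatorname{Lip}w(t)\le\operatorname{Lip}w_0+Ct$.

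Let $\Pi_n$ be smooth, periodic, 1-Lipschitz, and equal to the identity on $[-n,n]^d$. Replace $w_0$ by $w_0\circ\Pi_n$ and $\nabla W$ by $(\nabla W)\circ\Pi_n$, which gives a problem on a torus. For a unit vector $e$, the derivative $\partial_ew$ solves a linear parabolic equation with no zeroth-order term and with source $-\langle a,\partial_e((\nabla W)\circ\Pi_n)\rangle$. This source is bounded by (4), so the maximum principle gives the gradient bound.

On the resulting range of gradients, the equation is uniformly parabolic. Classical theory for quasilinear equations in divergence form [14, Ch. V] gives a global smooth solution, with local derivative estimates independent of $n$. Letting $n\to\infty$ along a subsequence proves the claim.

The function $\rho=e^{w-W}$ solves $\partial_t\rho=\nabla\cdot(\rho\,a(\nabla w))$. It is therefore transported by a smooth field of norm at most $1$.

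*The scheme.* Start from $\rho_0^\delta\propto\exp((\log\rho_0)*\gamma_\delta)$. Since $\log\rho_0+V$ and $\nabla V$ are Lipschitz, $\rho_0^\delta/\rho_0\to1$ uniformly. On each interval $[j\delta,(j+1)\delta]$, solve (21) with $W=V_{\mu^\delta_{j\delta}}*\gamma_\delta$, keeping $\rho^\delta$ continuous in time.

By (4), each change of $W$ increases $\operatorname{Lip}w$ by at most $C\delta$. So $g^\delta:=\nabla\log\rho^\delta+\nabla W$ satisfies $\|g^\delta\|_*\le C(1+t)$, and
$$\|\nabla\log\rho^\delta\|_*\le C(1+t+\|x\|). \tag{22}$$

*The limit.* The curves $\mu^\delta$ are 1-Lipschitz in $W_\infty$, and their second moments are uniformly integrable on bounded time intervals. Along a subsequence, $\mu_t^\delta\to\mu_t$ in $W_2$, locally uniformly in $t$. By (22), $\rho^\delta\to\rho$ locally uniformly, and $\rho\in L^1(0,T;W^{1,1})$. We may also assume that $v^\delta:=a(g^\delta)$ converges weakly-$*$ to some $v$ with $\|v\|\le1$. The continuity equation passes to the limit.

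To identify $v$, let $\eta\ge0$ be a test function in space and time. Formula (9) with $S(r)=r\log r$ reads
$$\iint\eta\langle v^\delta,\nabla\rho^\delta\rangle=\iint\Big[S(\rho^\delta)\partial_t\eta-\rho^\delta S'(\rho^\delta)\langle v^\delta,\nabla\eta\rangle\Big].$$
The right side converges to the same expression for $(\rho,v)$. By (9) again, that expression equals $\iint\eta\langle v,\nabla\rho\rangle$. Also $\nabla W\to\nabla V_{\mu_t}$ locally uniformly. By (20) and weak lower semicontinuity,
$$\frac1\lambda\iint\eta\rho\langle v,g\rangle=\lim_{\delta\to0}\iint\eta\rho^\delta\langle v^\delta,g^\delta\rangle\ge\frac1\lambda\iint\eta\rho\|g\|_*.$$
Since $\|v\|\le1$, this forces $\langle v,g\rangle=\|g\|_*$ a.e. ∎

### F.2. Proof of Cor. 1

Asm. 1 and 2 hold by [13, Prop. 2.5] and [22, Prop. 1], since the weight decay only adds a fixed linear term to the gradient. Let $\gamma=\mathcal N(0,(\lambda/\lambda')I_d)$. The function $\log(d\nu_\mu/d\gamma)$ is bounded and Lipschitz, uniformly in $\mu$. So Asm. 3 holds by the Holley–Stroock lemma.

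If $\Sigma=(\lambda/\lambda')I_d$, then $\log(d\mu_0/d\pi)$ is Lipschitz, and Prop. 1 and Thm. 2 apply.

Otherwise, choose a Euclidean unit vector $e$ with $e^\top\Sigma e\ne\lambda/\lambda'$. Then $\lim_{s\to\infty}s^{-2}\log\mu(\langle e,x\rangle>s)$ takes different values for $\mu=\mu_0$ and $\mu=\pi$. A coupling with bounded displacement would make the two limits equal. So $W_\infty(\mu_0,\pi)=\infty$, and Thm. 1 and Remark 1 apply. ∎

### F.3. Proof of Prop. 2

Here $\pi=\mathcal N(0,1)$. The function $\omega(x)=\varphi(x)/\Phi(-x)$ is increasing and satisfies $\omega(x)>x$. Let $p(0)=1$, $q(0)=-1$, and
$$p'=-1-\frac{\omega(p)-p}{1-t},\qquad q'=-1+\frac{\omega(-q)+q}{1-t}.$$
While $q<p$, both $p+t$ and $q+t$ stay in $[-1,1]$. So $(p-q)'\le-c/(1-t)$ for some $c>0$, and $p$ and $q$ meet at a time $T<1$.

For $t\le T$, define
$$f_t(x)=\exp\Big(c_0+t-\frac{t^2}2+(1-t)\min\{p,\max\{x,q\}\}\Big),\qquad v_t(x)=\begin{cases}\omega(-q)/\omega(-x),&x<q,\\1,&q\le x\le p,\\\omega(p)/\omega(x),&x>p,\end{cases}$$
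where $c_0$ normalizes $f_0$. Then $0<v\le1$, and both $\rho=f\varphi$ and $\rho v$ are continuous. On the three regions, $\partial_t\rho$ and $\partial_x(\rho v)$ both equal $\omega(-q)\rho$, $(1-t-x)\rho$ and $-\omega(p)\rho$, respectively. Also $g_t=(1-t)1_{[q,p]}$ a.e.

So this curve solves (2). Since $f_T$ is constant, $\mu_T=\pi$, and we continue it by $\mu_t=\pi$. The ratio of the $L^1$ and $L^2$ norms in (RH) equals $\mu_t([q,p])^{1/2}$, which tends to $0$ as $t\uparrow T$. ∎
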